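\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newcommand{\HH}{\mathcal{H}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Y}{\mathbb{Y}}
\newcommand{\Ps}{\mathbb{P}_\star}
\newcommand{\ts}{\theta^\star}

\title{\bf Consistency of the prequential Hyv\"arinen score:\\ a short proof}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The prequential Hyv\"arinen score compares Bayesian models in a way that remains meaningful under vague priors. Shao, Jacob, Ding and Tarokh proved its consistency for possibly misspecified i.i.d.\ and state-space models. We give a short, self-contained proof of both theorems. One application of H\"older's inequality removes the posterior. One bound on a ratio of latent densities produces the stationary predictive density together with its score. Completing a square identifies the limit as a Fisher divergence. The boundary conditions at infinity and the logarithmic moment condition of the original statements are not needed.
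\end{abstract}

\section{Introduction}

\subsection{Model comparison under vague priors}

A Bayes factor depends on the normalizing constants of the priors, which are arbitrary when the priors are vague or improper. \citet{dawid2015} proposed to avoid this dependence by assessing predictions with the score of \citet{hyvarinen2005}. For a univariate density $q$, this score is
\begin{equation}\label{eq:H}
\HH(y,q)=2(\log q)''(y)+(\log q)'(y)^2
=2\,\frac{q''(y)}{q(y)}-\Big(\frac{q'(y)}{q(y)}\Big)^2 .
\end{equation}
Given observations $Y_{1:T}$, one selects the model $M$ with the smallest \emph{H-score}
\[
\HH_T(M)=\sum_{t=1}^T\HH\big(Y_t,\,p_M(\cdot|Y_{1:t-1})\big),
\]
where $p_M(\cdot|Y_{1:t-1})$ is the posterior predictive density.

\citet{dawid2015} established consistency for Normal linear models and discussed the general case. Our subject is the main result of \citet{shao2019}, hereafter SJDT: the H-score eventually prefers the model that is closer to the truth in Fisher divergence. Their Theorem~1 treats i.i.d.\ models and their Theorem~2 treats state-space models. We know of no other proof of these theorems. The later result of \citet{jewson2022} concerns a different criterion based on the same scoring rule.

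We keep the plan of SJDT, which is to replace the posterior by its limit, pass to a stationary sequence, and apply the ergodic theorem. The simplifications are in the three steps that carry the work.
\begin{enumerate}
\item SJDT control a sum of posterior means and a sum of posterior variances through the convergence of posterior moments. We bound both errors by the mean of one nonnegative function and apply H\"older's inequality once.
\item For state-space models, SJDT use forgetting properties of the latent chain and of the score. They use further conditions, including a logarithmic moment, to define the predictive density given an infinite past. We take a single limit, that of the \emph{latent} predictive density, in relative error. The limiting density of the observation is then an explicit mixture. Its existence, its smoothness and the convergence of the scores all follow from one deterministic inequality.
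\item SJDT identify the limit by integrating by parts under a boundary condition. We complete a square against a cutoff function. This leaves no term at infinity to examine, and square integrability comes out as a conclusion.
\end{enumerate}
The detailed proofs of SJDT are in a supplement to which we did not have access, so this comparison refers to the hypotheses and the outline given in their article.

The devices themselves are classical. The mixture formula of Lemma~\ref{lem:mix} is from \citet{dawid2015} and is also the starting point of SJDT. The contraction of ratios by positive kernels is due to \citet{birkhoff1957} and \citet{hopf1963}. It is a standard route to filter stability \citep{atar1997,legland2004}, and the backward averaging used below is close to that of \citet{chigansky2004}. The cutoff argument is borrowed from geometric analysis \citep{gaffney1954}. We prove everything that we need from these sources.

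Section~\ref{sec:iid} states the results for i.i.d.\ models and Section~\ref{sec:ssm} those for state-space models. Section~\ref{sec:disc} comments on their scope. The complete proofs form the supplement that follows it.

\subsection{Conventions and notation}

Observations take values in an open set $\Y\subseteq\R$. Their law is $\Ps$, with expectation $\E_\star$ and densities $p_\star$. Primes and superscripts $(i)$ denote derivatives in $y$, and second derivatives need not be continuous. All kernels are jointly measurable.

Two conventions are implicit in SJDT. Model densities, whose logarithms are differentiated, are positive on $\Y$. Assertions about the sign of the divergence refer to $\Y=\R$. Section~\ref{sec:ex} shows that these assertions fail without either convention. We allow $p_\star$ to vanish, and evaluate its score only where it is positive.

A model has a parameter $\theta\in\mathbb{T}\subseteq\R^d$ and a possibly improper prior $\Pi_0$. As in SJDT, the posterior $\Pi_t$ given $Y_{1:t}$ is proper for $t\ge1$. We write $\E_t$ for expectation under $\Pi_t$, and set
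\[
k_t(y|\theta)=p(y|Y_{1:t-1},\theta),\qquad
h_t(\theta)=\HH\big(Y_t,k_t(\cdot|\theta)\big),\qquad
s_t(\theta)=\frac{k_t'(Y_t|\theta)}{k_t(Y_t|\theta)} .
\]
A subscript $j$ indicates the model $M_j$ when necessary.

Besides elementary integration theory, the proofs use the strong law of large numbers, Birkhoff's ergodic theorem, and the following form of the fundamental theorem of calculus: if $F$ is differentiable at every point of $[a,b]$ and $F'$ is integrable there, then $\int_a^bF'=F(b)-F(a)$ \citep[Theorem~7.21]{rudin1987}.

\section{H-score for i.i.d.\ models}\label{sec:iid}

\subsection{Removal of the posterior}

This subsection applies to any parametric model, i.i.d.\ or not. Let $m$ be a nonzero $\sigma$-finite measure. Call a positive kernel $k(y|z)$ \emph{$m$-regular} if it is twice differentiable in $y$, if $k(y|\cdot)$ is $m$-integrable for each $y$, and if $|k'|$ and $|k''|$ are bounded by an $m$-integrable function of $z$ alone.

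\begin{lemma}\label{lem:mix}
If $k$ is $m$-regular, then $q(y)=\int k(y|z)\,m(dz)$ can be differentiated twice under the integral. Moreover,
\begin{equation}\label{eq:mix}
\HH(y,q)=\E\big[\HH(y,k(\cdot|Z))\big]
+\operatorname{Var}\Big[\frac{k'(y|Z)}{k(y|Z)}\Big],
\qquad Z\sim \frac{k(y|z)\,m(dz)}{q(y)},
\end{equation}
whenever the variance is finite.
\end{lemma}

For $k=k_t$, $m=\Pi_{t-1}$ and $y=Y_t$, the law of $Z$ is $\Pi_t$. The following conditions, required to hold $\Ps$-almost surely, allow us to replace it by a point mass.
\begin{itemize}
\item[(A1)] For each $t\ge1$, the kernel $k_t$ is $\Pi_{t-1}$-regular.
\item[(A2)] For some nonrandom $\ts\in\mathbb{T}$, we have $\Pi_t(B)\to1$ for every neighborhood $B$ of $\ts$.
\item[(A3)] All the functions $h_t$ and $s_t$ are $L$-Lipschitz on a neighborhood $U$ of $\ts$, where $L$ and $U$ do not depend on $t$.
\item[(A4)] For some $\alpha>1$, we have $\sup_t\E_t\big[|h_t|^\alpha+|s_t|^{2\alpha}\big]<\infty$.
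\end{itemize}

\begin{lemma}\label{lem:post}
Under \textup{(A1)--(A4)}, $\HH\big(Y_t,p(\cdot|Y_{1:t-1})\big)-h_t(\ts)\to0$, $\Ps$-almost surely.
\end{lemma}

\subsection{Consistency for i.i.d.\ observations}

\begin{theorem}\label{thm:iid}
Let $(Y_t)$ be i.i.d.\ with density $p_\star$. Let $M_1$ and $M_2$ be i.i.d.\ models, each satisfying \textup{(A1)--(A4)} and
\begin{itemize}
\item[\textup{(A5)}] $p_\star$ is twice differentiable, and $\HH(Y_1,p_\star)$ and $\HH(Y_1,p(\cdot|\ts))$ are integrable.
\end{itemize}
Put $q_j=p_j(\cdot|\ts_j)$ and $D_\HH(p_\star,M_j)=\E_\star[\HH(Y_1,q_j)]-\E_\star[\HH(Y_1,p_\star)]$. Then
\begin{equation}\label{eq:main}
\frac{\HH_T(M_2)-\HH_T(M_1)}{T}\ \longrightarrow\
D_\HH(p_\star,M_2)-D_\HH(p_\star,M_1)\qquad\Ps\text{-a.s.}
\end{equation}
For $\Y=\R$, we have $D_\HH(p_\star,M_j)\ge0$, with equality exactly when $q_j=p_\star$ everywhere.
\end{theorem}

This contains Theorem~1 of SJDT. Their conditions (a)--(c) give (A1). Their (d), (e) and (f) give (A2), (A3) and (A4), with $\alpha=\min(\alpha_1,\alpha_2)$. Their assumptions on $p_\star$ and the first half of (g) make up (A5). The second half of (g), that $p_\star\,(\log q_j)'$ vanishes at infinity, is made unnecessary by the next lemma.

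\begin{lemma}\label{lem:fisher}
Let $p\ge0$ and $q>0$ be twice differentiable probability densities on $\R$. On $S=\{p>0\}$, put $\phi=\HH(\cdot,q)-\HH(\cdot,p)$ and $w=(\log p-\log q)'$. If $\int_S|\phi|\,p<\infty$, then
\[
\int_S\phi\,p=\int_Sw^2p ,
\]
and this quantity is zero exactly when $p=q$ everywhere.
\end{lemma}

The right-hand side is the Fisher divergence. The identity is that of \citet{hyvarinen2005}, who assumes decay at infinity and square integrable log-derivatives. \citet{shetty2026} give a recent version in which moment conditions on the log-derivatives replace the decay.

\subsection{Illustration of the two conventions}\label{sec:ex}

Consider a model consisting of a single density $q$. On $\Y=(0,\infty)$, take $q(y)=e^{-y}$ and $p_\star(y)=2e^{-2y}$. The scores are the constants $1$ and $4$, so $D_\HH=-3$ \citep[compare][Example~11.1]{parry2012}. On $\Y=\R$, take $p_\star$ standard Normal and $q(y)=y^2p_\star(y)$, which has one zero. Then $\HH(y,q)=y^2-6$ for $y\neq0$ and $\HH(y,p_\star)=y^2-2$, so $D_\HH=-4$. The boundary condition at infinity holds in both examples.

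\section{H-score for state-space models}\label{sec:ssm}

A state-space model has a latent Markov chain $(X_t)$ on a space $\mathbb{X}$, with initial law $\mu_\theta$ and a time-homogeneous transition kernel. Given the chain, the observations are independent with densities $g_\theta(\cdot|X_t)$. By Lemma~\ref{lem:post}, only the value $\ts$ needs further study, and we write $g=g_{\ts}$.

\subsection{Prediction from an infinite past}

We use two conditions on the model at $\ts$.
\begin{itemize}
\item[(B1)] The transition kernel has a density $\nu$ with respect to a probability measure $\eta$, and $\sigma^-\le\nu\le\sigma^+$ for some constants $0<\sigma^-<\sigma^+<\infty$.
\item[(B2)] The function $g$ is positive, bounded and twice differentiable in $y$, with $|g'|\le c_1g$ and $|g''|\le c_2g$ for some constants $c_1,c_2$.
\end{itemize}
Put $\varepsilon=\sigma^-/\sigma^+$ and $\delta_n=\varepsilon^{-2}(1-\varepsilon)^{n-1}$. For a sequence $y_{-\infty:0}$ in $\Y$, let $q_n^\mu$ be the model's density of $Y_1$ given $Y_{1-n:0}=y_{1-n:0}$, when the chain starts from $X_{1-n}\sim\mu$.

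\begin{lemma}\label{lem:past}
Assume \textup{(B1)--(B2)}. For every sequence $y_{-\infty:0}$, there is a positive, twice differentiable probability density $q$ with $|\HH(\cdot,q)|\le2c_2+c_1^2$ such that, for all $n\ge1$ and all initial laws $\mu$,
\begin{equation}\label{eq:past}
|q_n^\mu-q|\le\delta_n\,q,\qquad
|\HH(\cdot,q_n^\mu)-\HH(\cdot,q)|\le4(c_2+c_1^2)\,\delta_n .
\end{equation}
\end{lemma}

We denote $q$ by $p(\cdot|y_{-\infty:0},\ts)$. This density and its score are jointly measurable in $(y,y_{-\infty:0})$, being pointwise limits of measurable functions. The notation has its usual meaning. Under any two-sided version of the model, the probability of $\{Y_1\in A\}$ given $Y_{1-n:0}$ tends to $\int_Aq$ by \eqref{eq:past}. By martingale convergence, it also tends to the probability given $Y_{-\infty:0}$. Since $q$ is defined for \emph{every} past, misspecification raises no issue of null sets.

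\subsection{Consistency for stationary observations}

\begin{theorem}\label{thm:ssm}
Let $(Y_t)$ be stationary and ergodic, extended to a two-sided stationary ergodic process. Let $M_1$ and $M_2$ be state-space models, each satisfying \textup{(A1)--(A4)} and \textup{(B1)--(B2)}. Assume also that
\begin{itemize}
\item[\textup{(B3)}] $Y_1$ has a twice differentiable conditional density $q_\star=p_\star(\cdot|Y_{-\infty:0})$, and $\HH(Y_1,q_\star)$ is integrable.
\end{itemize}
Put $q_j=p_j(\cdot|Y_{-\infty:0},\ts_j)$ and $D_\HH(p_\star,M_j)=\E_\star[\HH(Y_1,q_j)]-\E_\star[\HH(Y_1,q_\star)]$. Then \eqref{eq:main} holds. For $\Y=\R$, we have $D_\HH(p_\star,M_j)\ge0$, with equality exactly when the densities $q_j$ and $q_\star$ coincide $\Ps$-almost surely.
\end{theorem}

This contains Theorem~2 of SJDT. Their conditions (g)--(i) give (A2)--(A4), their (j)--(k) give (B1), and their (o) is (B3). Their (e), (m) and the first half of (n) give (B2), because $g''/g=(\log g)''+((\log g)')^2$. We do not use their condition (l), the logarithmic moment in (n), or the final boundary condition.

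Their conditions (a)--(c) are written with $p(y_t|\theta)$. If this abbreviates $p(y_t|y_{1:t-1},\theta)$, they give (A1) directly. Read literally, they give (A1) for $t=1$, and their (d)--(f) give it for $t\ge2$. Indeed, (d)--(f) permit differentiation under the latent integral and bound $k_t'$ and $k_t''$ uniformly in $(y,\theta)$. Probability densities with a common bound on their derivatives have a common bound at each point, and constants are $\Pi_{t-1}$-integrable.

\section{Discussion}\label{sec:disc}

The four lemmas hold one data sequence at a time. Independence and ergodicity enter only in the last step, through a single application of a law of large numbers for each model.

The main restrictions of SJDT remain. Posterior concentration is assumed. Conditions (A2)--(A4) are strong: the proof of Lemma~\ref{lem:post} shows that they force $h_t(\ts)$ and $s_t(\ts)$ to be bounded sequences. Finally, \eqref{eq:main} does not separate models with equal divergences, and we do not address the conjecture of SJDT on well-specified nested models.

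\setcounter{section}{0}
\renewcommand{\thesection}{S\arabic{section}}
\bigskip
\begin{center}{\Large\bf Supplement: proofs}\end{center}

\section{Removal of the posterior}

\begin{proof}[Proof of Lemma~\ref{lem:mix}]
The mean value theorem and dominated convergence give $q^{(i)}=\int k^{(i)}dm$ for $i=1,2$. Thus $q^{(i)}/q=\E[k^{(i)}/k]$, and by \eqref{eq:H} both sides of \eqref{eq:mix} equal $2\,\E[k''/k]-(\E[k'/k])^2$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:post}]
Fix a data sequence satisfying (A1)--(A4), and put
\[
e_t=|h_t-h_t(\ts)|+|s_t-s_t(\ts)|^2 .
\]
A variance is at most the mean squared distance to any constant. By \eqref{eq:mix}, the difference in the lemma is therefore at most $\E_t[e_t]$ in absolute value.

Let $B\subseteq U$ be a ball of $\mathbb{T}$ with center $\ts$ and radius $r$. By (A3),
\[
\Pi_t(B)\,\big(|h_t(\ts)|+|s_t(\ts)|-2Lr\big)\le\E_t\big[|h_t|+|s_t|\big].
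\]
So $h_t(\ts)$ and $s_t(\ts)$ are bounded in $t$, by (A2) and (A4). Hence $K=\sup_t(\E_t[e_t^\alpha])^{1/\alpha}$ is finite, again by (A4). Using (A3) on $B$ and H\"older's inequality on its complement,
\[
\E_t[e_t]\le Lr+L^2r^2+K\,\Pi_t(B^c)^{1-1/\alpha}.
\]
Let $t\to\infty$ and then $r\to0$.
\end{proof}

\section{The Fisher divergence}

\begin{proof}[Proof of Lemma~\ref{lem:fisher}]
On $S$, \eqref{eq:H} gives $p\phi=pw^2-2(pw)'$. Hence, for any compactly supported $C^1$ function $\chi$ on $\R$,
\begin{equation}\label{eq:square}
p\,(\chi w+2\chi')^2=p\,\chi^2\phi+4p\,(\chi')^2+2(\chi^2pw)' .
\end{equation}
The function $\chi^2pw=\chi^2(p'-pq'/q)$ tends to zero at both ends of each component interval of $S$. At an infinite end, $\chi$ vanishes. At a finite end, $p$ attains its minimum $0$, so $p=p'=0$ there.

By \eqref{eq:square}, the derivative $(\chi^2pw)'$ is integrable on compact subintervals of $S$. Integrate \eqref{eq:square} over such intervals increasing to a component, and sum over the components. Writing $\|\cdot\|$ for the norm of $L^2(p)$, we obtain
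\[
\|\chi w+2\chi'\|^2=\int_S\chi^2\phi\,p+4\|\chi'\|^2 .
\]
Take $\chi(y)=\max(1-y^2/n^2,0)^2$ and let $n\to\infty$, so that $\chi\uparrow1$ and $\|\chi'\|\le4/n$. The right-hand side tends to $\int_S\phi\,p$ by dominated convergence. The left-hand side tends to $\|w\|^2\in[0,\infty]$ by the triangle inequality and monotone convergence. This proves the identity.

If $\|w\|=0$, then $w=0$ on $S$ by continuity. So on any given component, $p=\kappa q$ for some $\kappa>0$. As $q>0$, the density $p$ cannot vanish at a finite end of that component. The component is therefore $\R$, and $\kappa=1$. The converse is immediate.
\end{proof}

\section{The infinite past}

\begin{proof}[Proof of Lemma~\ref{lem:past}]
Let $\pi_n^\mu$ be the $\eta$-density of $X_1$ given $y_{1-n:0}$ when $X_{1-n}\sim\mu$. With $G_\ell(x)=g(y_{\ell-n}|x)$, Bayes' formula gives $\pi_n^\mu=u_n/\int u_n\,d\eta$, where
\[
u_1(z)=\int\nu(z|x)\,G_1(x)\,\mu(dx),\qquad
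u_{\ell+1}(z)=\int\nu(z|x)\,G_{\ell+1}(x)\,u_\ell(x)\,\eta(dx).
\]
Each $u_\ell$ lies between two positive constants. Also $\pi_n^\mu\le\sigma^+$, since it is a mixture of the densities $\nu(\cdot|x)$.

\emph{The ratio bound.} Define $v_\ell$ in the same way from a second initial law $\tilde\mu$. Let $a_\ell$ and $b_\ell$ be the infimum and supremum of $u_\ell/v_\ell$. By (B1), $b_1/a_1\le\varepsilon^{-2}$. Let $\lambda$ be the probability measure proportional to $G_{\ell+1}v_\ell\,\eta$, and let $\bar r=\int(u_\ell/v_\ell)\,d\lambda$. The ratio $u_{\ell+1}(z)/v_{\ell+1}(z)$ is the mean of $u_\ell/v_\ell$ under the probability measure proportional to $\nu(z|x)\lambda(dx)$. That measure is at least $\varepsilon\lambda$, so for every $z$,
\[
\varepsilon\bar r+(1-\varepsilon)a_\ell
\ \le\ \frac{u_{\ell+1}(z)}{v_{\ell+1}(z)}\ \le\
\varepsilon\bar r+(1-\varepsilon)b_\ell .
\]
Thus $a_{\ell+1}\ge a_\ell$ and $b_{\ell+1}-a_{\ell+1}\le(1-\varepsilon)(b_\ell-a_\ell)$. Both $u_n/v_n$ and $\int u_n\,d\eta/\int v_n\,d\eta$ lie in $[a_n,b_n]$, which gives
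\begin{equation}\label{eq:ratio}
\big|\pi_n^\mu/\pi_n^{\tilde\mu}-1\big|\le(b_n-a_n)/a_n\le\delta_n .
\end{equation}

\emph{The limit.} Conditioning on earlier observations only changes the initial law. That is, for a fixed law $\mu_0$ and $N\ge n$, the density $\pi_N^{\mu_0}$ equals $\pi_n^{\tilde\mu}$ for some $\tilde\mu$. By \eqref{eq:ratio}, the bounded sequence $(\pi_N^{\mu_0})_N$ is uniformly Cauchy. Its limit $\pi$ is a probability density with respect to $\eta$, and
\begin{equation}\label{eq:rel}
|\pi_n^\mu-\pi|\le\delta_n\,\pi\qquad\text{for all $n$ and $\mu$.}
\end{equation}
Define the positive probability density $q(y)=\int g(y|x)\,\pi(x)\,\eta(dx)$. The same formula with $\pi_n^\mu$ gives $q_n=q_n^\mu$, so the first bound in \eqref{eq:past} follows.

\emph{The scores.} Since $g$, $g'$ and $g''$ are bounded, Lemma~\ref{lem:mix} allows us to differentiate $q$ and $q_n$ twice under the integral. For $i=1,2$, both $q^{(i)}/q$ and $q_n^{(i)}/q_n$ are then at most $c_i$ in absolute value. This gives the bound on $|\HH(\cdot,q)|$. Fix $y$ and put $\beta=q_n^{(i)}(y)/q_n(y)$, so that $\int(g^{(i)}-\beta g)\,\pi_n^\mu\,d\eta=0$. By \eqref{eq:rel},
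\[
\Big|\frac{q^{(i)}}{q}-\beta\Big|
=\frac1q\,\Big|\int(g^{(i)}-\beta g)(\pi-\pi_n^\mu)\,d\eta\Big|
\le2c_i\,\delta_n .
\]
By \eqref{eq:H}, the two scores differ by at most $2(2c_2\delta_n)+(2c_1)(2c_1\delta_n)$, as claimed.
\end{proof}

\section{Consistency}

\begin{proof}[Proof of Theorem~\ref{thm:iid}]
For model $M_j$, the variables $h_t(\ts_j)=\HH(Y_t,q_j)$ are i.i.d.\ and integrable. By Lemma~\ref{lem:post}, the $t$-th term of $\HH_T(M_j)$ differs from $h_t(\ts_j)$ by $o(1)$, almost surely. The strong law gives $\HH_T(M_j)/T\to\E_\star[\HH(Y_1,q_j)]$, and \eqref{eq:main} follows by subtraction. The last assertion is Lemma~\ref{lem:fisher} with $p=p_\star$ and $q=q_j$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:ssm}]
Put $W_t=\HH\big(Y_t,p_j(\cdot|Y_{-\infty:t-1},\ts_j)\big)$. By Lemma~\ref{lem:past}, this is a fixed bounded measurable function of $Y_{-\infty:t}$. Apply \eqref{eq:past} to the past $Y_{-\infty:t-1}$, with $n=t-1$ and $\mu=\mu_{\ts_j}$, to get $h_t(\ts_j)-W_t\to0$. By Lemma~\ref{lem:post}, the $t$-th term of $\HH_T(M_j)$ is thus $W_t+o(1)$, almost surely. Birkhoff's theorem gives $\HH_T(M_j)/T\to\E_\star[W_1]$, and \eqref{eq:main} follows by subtraction.

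Now let $\Y=\R$. By (B3) and the boundedness of $\HH(\cdot,q_j)$, Lemma~\ref{lem:fisher} applies to the pair $(q_\star,q_j)$ for almost every past. Therefore
\[
\E_\star\big[\HH(Y_1,q_j)-\HH(Y_1,q_\star)\,\big|\,Y_{-\infty:0}\big]\ge0
\qquad\Ps\text{-a.s.},
\]
with equality exactly for those pasts at which $q_j=q_\star$. Taking expectations finishes the proof.
\end{proof}

\end{document}
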